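\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\fl}[1]{\|#1\|_{\mathrm{fl}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Agnostic Learning of Polynomial Threshold Functions\\
with Log-Concave and Heavy-Tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial threshold functions can be learned agnostically under the Gaussian
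distribution, and halfspaces can be learned agnostically under log-concave
distributions. Obtaining both extensions at once has remained open. The first
result relies on a noise operator with known eigenfunctions, and the second on
exponential tails, which the values of a cubic polynomial do not have.
In this paper, we learn threshold functions of any fixed degree on $\R^n$, to
error $\opt+\eps$ and in time $n^{\mathrm{poly}(1/\eps)}$, under an unknown
smooth log-concave distribution. In the standard smoothed models, we obtain the
same running time for every log-concave distribution of bounded covariance, for
every distribution with a Poincar\'e inequality, and for unknown linear images of
independent variables with stretched-exponential tails.
These results follow from a covering theorem. Although there are exponentially
many well-separated regular polynomials, each of them has sub-Gaussian moments, up
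to any fixed order, once we subtract a member of one list of polynomial length.
The list can be computed from unlabeled data.
\end{abstract}

\section{Introduction}
\label{sxn:intro}

An agnostic learner must predict nearly as well as the best member of a concept
class, with no assumption on the labels. Efficient learners therefore make
assumptions on the unlabeled data. For linear classifiers, these assumptions can be
geometric, and they allow the coordinates to depend on one another in unknown ways.
For classifiers of higher degree, the known results require much more specific
distributions, such as Gaussian or product measures. In this paper, we remove this
requirement for a large family of distributions, by constructing a feature space
that is adapted to the data.

\subsection{Overview of the problem}
\label{sxn:intro_overview}

A \emph{polynomial threshold function} (PTF) of degree $d$ is a classifier
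$\sign\,p(x)$, where $p$ is a real polynomial of degree at most $d$ on $\R^n$.
More generally, let $\CC_{d,s}$ be the class of functions
$$
f(x)=g(\sign\,p_1(x),\dots,\sign\,p_s(x)),
$$
where each $p_j$ has degree at most $d$ and $g:\{\pm1\}^s\to\{\pm1\}$ is arbitrary.
Given independent examples $(x,y)\in\R^n\times\{\pm1\}$, we seek a hypothesis $h$
whose error $\err(h)=\p[h(x)\ne y]$ is at most $\opt+\eps$, where
$\opt=\inf_{f\in\CC_{d,s}}\err(f)$.

Kalai, Klivans, Mansour and Servedio~\cite{KKMS08} solved this problem for one
halfspace, in time polynomial in $n$ for each fixed $\eps$, whenever $x$ is
log-concave. Kane, Klivans and Meka~\cite{KKM13} extended their result to
$\CC_{1,s}$ for fixed $s$. When $x$ is Gaussian, the problem is solved for every
fixed degree~\cite{KOS08,Kane11a}. The question we address is whether PTFs of every
fixed degree can be learned in polynomial time under log-concave distributions.

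The obstacle is one of heavy tails. The proofs for halfspaces approximate
$\sign\,p$ by a univariate polynomial evaluated at $p$. Bun and
Steinke~\cite{BS15} showed that no polynomial, of any degree, approximates the sign
function arbitrarily well under a density bounded below by $c\exp(-|t|^{b})$ with
$b<1$, and they asked whether other basis functions can be used to learn under such
tails. The cube of a Gaussian variable already has such a density. For Gaussian
data one avoids the difficulty by expanding in the eigenfunctions of the noise
operator. For an unknown distribution with dependent coordinates, the learner has
no such basis.

Our results hold under the following condition. A \emph{flattening} of a tensor of
order $m$ is the matrix obtained by using $a$ of its indices for the rows and the
other $m-a$ for the columns, where $1\le a<m$. We write $\fl{T}$ for the largest
operator norm of a flattening of $T$, with $\fl{T}=0$ if $T$ is a vector.

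\begin{definition}[Tame Distribution]
\label{def:tame}
Let $\alpha\ge1$ be an integer. A distribution on $\R^n$ with finite moments is
\emph{$\alpha$-tame} if its cumulant tensors satisfy
$\fl{\kappa_m}\le m^{\alpha m}$ for all $m\ge2$.
\end{definition}

We verify in Appendix~\ref{sxn:tame} that the following distributions are tame,
with $\alpha$ independent of $n$: distributions with bounded Poincar\'e constant;
log-concave distributions with bounded covariance; and bounded linear images of the
densities proportional to $\exp(-\sum_i|x_i|^{b})$, for any fixed $b>0$. The second
example uses the recent proof of the Kannan--Lov\'asz--Simonovits (KLS)
conjecture~\cite{BKL26,BK26}.

\subsection{Summary of our main results}
\label{sxn:intro_results}

Throughout, $n\ge2$ and $0<\eps\le1/2$. The running time of an algorithm also
bounds the number of examples it draws. The algorithms are given the numerical
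parameters in the statements and no other information on the distribution.

Our first main result answers the question above for smooth log-concave
distributions. Strong convexity is not assumed, and the hypothesis is invariant
under affine maps.

\begin{theorem}[Smooth Log-Concave Data]
\label{thm:logconcave}
Suppose that $x$ has covariance $\Sigma$ and density $e^{-\Phi}$, where
$\Phi\in C^2(\R^n)$ and $0\preceq\nabla^2\Phi\preceq L\Sigma^{-1}$ for some
$L\ge1$. There is an algorithm that runs in time $n^{(sL/\eps)^{C}}$, where $C$
depends only on $d$, and with probability at least $2/3$ outputs a hypothesis $h$
with
$$\err(h)\le\opt+\eps .$$
\end{theorem}

A power of $1/\eps$ in the exponent is necessary for statistical query algorithms,
already for one halfspace and Gaussian data~\cite{DKPZ21}.

Our second main result assumes neither smoothness nor log-concavity. It concerns
two models of smoothed learning. In the model of Chandrasekaran
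\emph{et al.}~\cite{CKKMS24}, the data are left unchanged and the learner competes
with
$$
\opt_\sigma=\inf_{f\in\CC_{d,s}}\p[f(x+\sigma Z)\neq y],
$$
where $Z$ is an independent standard Gaussian vector. In the model
of~\cite{KKM13}, the data distribution itself is perturbed.

\begin{theorem}[Smoothed Learning]
\label{thm:smoothed}
Let $\mu$ be $\alpha$-tame and let $0<\sigma\le1$. There is an algorithm that runs
in time $n^{(s/(\sigma\eps))^{C}}$, where $C$ depends only on $d$ and $\alpha$, and
with probability at least $2/3$ outputs a hypothesis $h$ such that:
\begin{enumerate}
\item[(i)] if $x$ has law $\mu$, then $\err(h)\le\opt_\sigma+\eps$;
\item[(ii)] if $x$ has law $\mu*N(0,\sigma^2I)$, then $\err(h)\le\opt+\eps$.
\end{enumerate}
\end{theorem}

Earlier results in these models treat concepts that depend on a bounded number of
linear forms, whereas a PTF may depend on all $n$ directions. For $d\ge3$, we know
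of no earlier algorithm in the setting of either theorem that runs in time
polynomial in $n$, even for $s=1$ and fixed small $\eps$.

One case is not settled here. For a log-concave distribution that is not smooth,
and $d\ge2$, we compete with $\opt_\sigma$, and with the margin error defined
below, but we do not obtain error $\opt+\eps$. Section~\ref{sxn:discussion}
explains the difficulty.

\subsection{Summary of our main technical contribution}
\label{sxn:intro_technical}

Call a polynomial \emph{regular} if its coefficient tensor has no large flattening.
Under the Gaussian distribution, regular polynomials are nearly
Gaussian~\cite{DS14}. Under a tame distribution this is false, since even a linear
function may have heavy tails. We show that the exceptions have a short
description.
\begin{itemize}
\item
In Lemma~\ref{lem:list} (proved in Section~\ref{sxn:regular}), we compute a list of
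$n^{\mathrm{poly}(K)}$ polynomials with the following property. For every
normalized and sufficiently regular polynomial $q$, the list contains a polynomial
$v$ such that $\|q-v\|_{K}=O(\sqrt K)$.
\item
In Theorem~\ref{thm:features} (in Section~\ref{sxn:features_dim}), we deduce that
for \emph{every} polynomial $p$ of bounded degree and norm, $e^{\ii p}$ is close to
a single linear space of polynomial dimension. This space is spanned by products of
monomials and functions $e^{\ii v}$, with $v$ taken from such lists.
\end{itemize}
The list is useful because $e^{\ii q}=e^{\ii v}e^{\ii(q-v)}$. The first factor
carries the heavy tail, but it is bounded and known. The second factor can be
replaced by a Taylor polynomial.

The main step in constructing the list is Lemma~\ref{lem:cover}. We must make a
cumulant of order $j$ smaller by a factor exponential in $j$. A direct covering
argument at this accuracy would put an exponential in the exponent of $n$. We
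instead introduce weighted norms in which each successive contraction of the
cumulant tensor gains a fixed factor, and we pay only for that factor.

\subsection{Margin classification with polynomials}
\label{sxn:intro_margin}

Both main theorems follow from a result on classification with a margin. For a
polynomial $p$ of degree at most $d$, define the seminorm
$$
[p]_\mu=\max_{1\le k\le d}\big|\E_\mu\nabla^kp\big| ,
$$
where $|\cdot|$ is the Euclidean (Hilbert--Schmidt) norm of a tensor. If $x$ has
law $\mu$, the \emph{margin error} of $f=g(\sign\,p_1,\dots,\sign\,p_s)$ is
$$
\err_\gamma(f)=\p\big[\,f(x)\ne y\ \text{ or }\ |p_j(x)|<\gamma[p_j]_\mu
\text{ for some } j\,\big].
$$
The margin is not measured relative to the length of the vector of monomials, which
is typically of order $n^{d/2}$.

\begin{theorem}[Margin Classification]
\label{thm:margin}
Suppose that the law of $x$ is $\alpha$-tame, and let $0<\gamma\le1$. There is an
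algorithm that runs in time $n^{(s/(\gamma\eps))^{C}}$, where $C$ depends only on
$d$ and $\alpha$, and with probability at least $3/4$ outputs a hypothesis $h$ with
$$\err(h)\le\inf_{f\in\CC_{d,s}}\err_\gamma(f)+\eps .$$
\end{theorem}

\subsection{Outline of the paper}
\label{sxn:intro_outline}

Section~\ref{sxn:background} fixes notation and records the known results that we
use. In Section~\ref{sxn:features}, we construct the feature space from the list,
and we prove the three learning theorems. Section~\ref{sxn:regular} constructs the
list. Sections~\ref{sxn:discussion} and~\ref{sxn:conclusion} discuss related work
and what remains open, and Appendix~\ref{sxn:tame} gives the examples of tame
distributions.

\section{Background and preliminaries}
\label{sxn:background}

We count operations on real numbers at unit cost, and we allow Gaussian sampling,
trigonometric functions and eigendecompositions. Constants hidden in $O(\cdot)$ may
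depend on $d$ and $\alpha$. We write $\|\cdot\|_r$ for the norm of $L_r(\mu)$ and
$\|\cdot\|$ for the operator norm, and we drop the subscript in $[p]_\mu$ when
$\mu$ is clear. The tensor $S(U,\cdot)$ is obtained by contracting the first
indices of $S$ with all the indices of $U$. Thus $|S(U,\cdot)|\le|S||U|$.

Let $X\sim\mu$ have finite moments. The cumulant tensors are defined by the formal
power series
$$
\Xi(\theta)=\log\E e^{\langle\theta,X\rangle}
=\sum_{m\ge1}\frac{\langle\kappa_m,\theta^{\otimes m}\rangle}{m!}.
$$

\begin{definition}[Appell Polynomials]
For a symmetric tensor $T$ of order $k$, the polynomial $H_T$ is defined by
linearity in $T$ and the formal identity
$e^{\langle\theta,x\rangle-\Xi(\theta)}=\sum_{k\ge0}H_{\theta^{\otimes k}}(x)$.
\end{definition}

Taking expectations and derivatives gives $\E H_T=0$ and
$\partial_iH_T=H_{T(e_i,\cdot)}$ for $k\ge1$. Hence $\nabla^kH_T=T$, and
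$\E\nabla^jH_T=0$ for $j\ne k$. A polynomial is determined by its expected
derivatives, so every polynomial satisfies
\begin{equation}
\label{eqn:expand}
p=\sum_{k\ge0}H_{\E\nabla^kp}.
\end{equation}

Moments of Appell polynomials are sums over diagrams. Take $r$ \emph{rows}, each
with $k$ \emph{legs}. A \emph{diagram} is a partition of the $rk$ legs into
\emph{blocks}, each of which meets at least two rows. There are at most
$(rk)^{rk}$ diagrams. The \emph{value} of a diagram is obtained by placing $T$ on
each row and $\kappa_m$ on each block of size $m$, and contracting along the legs.
A diagram is \emph{connected} if the incidence graph of its rows and blocks is
connected.

\begin{lemma}[Diagram Formula~\cite{GS86}]
\label{lem:diagram}
The $r$th moment of $k!\,H_T(X)$ is the sum of the values of all diagrams. Its
$r$th cumulant is the sum of the values of the connected diagrams.
\end{lemma}

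This follows by comparing coefficients in
$\E\prod_ie^{\langle\theta_i,X\rangle-\Xi(\theta_i)}
=\exp(\Xi(\sum_i\theta_i)-\sum_i\Xi(\theta_i))$.

We bound diagrams by the following \emph{ordering rule}; compare~\cite{MS12}.
Arrange the tensors of a contraction in a line. Regard each as a linear map from
the legs that it shares with earlier tensors to the legs that it shares with later
ones. The full contraction is the composition of these maps, each tensored with an
identity, so its absolute value is at most the product of their operator norms.
Every tensor $S$ contributes at most $|S|$. If $S$ is \emph{interior}, meaning that
it has both an earlier and a later neighbor, it contributes at most $\fl{S}$.

For example, order the rows arbitrarily and put each block directly after its first
row. Then all blocks are interior. For $\alpha$-tame $\mu$ and even $r$, this gives
\begin{equation}
\label{eqn:moments}
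\|H_T\|_r\le(rk)^{(\alpha+1)k}\,|T| .
\end{equation}
Put $\Lambda=(2d)^{(\alpha+1)d}$. Applying (\ref{eqn:moments}) with $r=2$ to the
slices of $T$, we obtain
\begin{equation}
\label{eqn:sobolev}
\E|\nabla^jH_T|^2\le\Lambda^2|T|^2\qquad(0\le j\le k\le d).
\end{equation}

Finally, we use two theorems on log-concave measures. The \emph{Poincar\'e
constant} of $\mu$ is the least $P$ such that
$\mathrm{Var}_\mu F\le P\,\E_\mu|\nabla F|^2$ for all locally Lipschitz
$F\in L_2(\mu)$.

\begin{theorem}[{KLS Bound~\cite[Theorem 1.1]{BKL26}; see also~\cite{BK26}}]
\label{thm:kls}
The Poincar\'e constant of a log-concave distribution with covariance $\Sigma$ is
at most an absolute constant times $\|\Sigma\|$.
\end{theorem}

\begin{theorem}[Anti-Concentration~\cite{CW01}]
\label{thm:cw}
There is an absolute constant $C_0$ such that, for log-concave $X$, a nonzero
polynomial $p$ of degree at most $d$, and $t>0$,
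$$\p\big[\,|p(X)|\le t\,(\E p(X)^2)^{1/2}\,\big]\le C_0\,d\,t^{1/d}.$$
\end{theorem}

\section{A feature space for functions of polynomials}
\label{sxn:features}

This section contains Theorem~\ref{thm:features}, on which all our learning results
depend. We prove it in Section~\ref{sxn:features_dim}. We then deduce
Theorem~\ref{thm:margin} in Section~\ref{sxn:features_margin}, and we obtain
Theorems~\ref{thm:logconcave} and~\ref{thm:smoothed} in
Sections~\ref{sxn:features_lc} and~\ref{sxn:features_sm} by bounding the
probability of the margin.

\subsection{Bound on the dimension of the feature space}
\label{sxn:features_dim}

\begin{theorem}[Feature Space; Upper Bound; Tame Distribution]
\label{thm:features}
Let $\mu$ be $\alpha$-tame, let $0\le k\le d$, and let $R\ge2$ be an integer. In
time $n^{R^{O(1)}}$, one can compute from samples of $\mu$ a family of
$n^{R^{O(1)}}$ functions, each the product of a monomial and $e^{\ii v}$ for a real
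polynomial $v$ of degree at most $k$. With probability at least $1-k/(10d)$, their
complex span $\FF_{k,R}$ has the following property. For every real polynomial $p$
of degree at most $k$ with $[p]\le R$, some $F\in\FF_{k,R}$ satisfies
$$\|e^{\ii p}-F\|_R\le e^{-R}.$$
\end{theorem}

The proof uses the following lemma, which is proved in Section~\ref{sxn:regular}.

\begin{lemma}[List of Regular Polynomials]
\label{lem:list}
Let $\mu$ be $\alpha$-tame, let $1\le k\le d$, let $K\ge4$ be even, and put
$\eta=(Kk)^{-288(\alpha+3)k^3}$. In time $n^{K^{O(1)}}$, one can compute from
samples of $\mu$ a list $\VV$ of real polynomials of degree at most $k$ such that
the following holds with probability at least $1-1/(10d)$. For every symmetric
tensor $T$ of order $k$ with $|T|\le1$ and $\fl{T}\le\eta$, some $v\in\VV$
satisfies
$$\|H_T-v\|_K\le7\Lambda\sqrt K .$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
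We use induction on $k$. For $k=0$, the constant functions suffice. For $k\ge1$,
put $J=10^4\Lambda^2R^3$ and $K=2RJ$, and take $\eta$ and $\VV$ from
Lemma~\ref{lem:list}. Let $p$ have degree at most $k$ and $[p]\le R$.

\medskip\noindent\emph{Step 1: decomposing the leading tensor.}
Start with $T=\nabla^kp$, so that $|T|\le R$. Suppose that some flattening of $T$
has norm $\lambda>\eta R$, and let $S$ and $S'$ be its top singular vectors. They
are symmetric unit tensors of orders $a$ and $k-a$, where $1\le a<k$. Replace $T$
by $T-\lambda\,\Sym(S\otimes S')$, where $\Sym$ is the orthogonal projection onto
symmetric tensors. Since $\langle T,\Sym(S\otimes S')\rangle=\lambda$, this lowers
$|T|^2$ by at least $\lambda^2$. After at most $\eta^{-2}$ such steps we reach a
tensor $T_0$ with $|T_0|\le R$ and $\fl{T_0}\le\eta R$.

We have $\nabla^k(H_SH_{S'})=\binom ka\Sym(S\otimes S')$. Therefore
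$$
p=H_{T_0}+Q+p_0,\qquad Q=\sum_jc_j\,q_jq_j',\qquad
\sum_j|c_j|\le A:=R\eta^{-2},
$$
where $p_0$ has degree less than $k$, the sum has at most $A$ terms, and
$q_j,q_j'$ are Appell polynomials of unit tensors of orders between $1$ and $k-1$.
The Leibniz rule, the Cauchy--Schwarz inequality and (\ref{eqn:sobolev}) give
$[q_jq_j']\le2^k\Lambda^2$. The expected derivatives of $H_{T_0}$ of order less
than $k$ vanish, and so
$$[p_0]\le R+2^k\Lambda^2A .$$

\medskip\noindent\emph{Step 2: the regular part.}
By Lemma~\ref{lem:list} applied to $T_0/R$, there is $v\in\VV$ such that
$u=H_{T_0}-Rv$ satisfies $\|u\|_K\le7R\Lambda\sqrt K$. Put
$F_1=e^{\ii Rv}\sum_{j<J}(\ii u)^j/j!$. By Taylor's theorem,
\begin{equation}
\label{eqn:F1}
\|e^{\ii H_{T_0}}-F_1\|_{2R}\le\frac{\|u\|_K^J}{J!}
\le\bigg(\frac{7eR\Lambda\sqrt{2RJ}}{J}\bigg)^{J}\le e^{-J}\le e^{-4R}.
\end{equation}

\medskip\noindent\emph{Step 3: the products.}
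We approximate $e^{\ii Q}$ by a trigonometric polynomial in the $q_j$ and $q_j'$.
Put
$$
B=e\,(20A^2d)^{(\alpha+1)d},\qquad W=\pi^2B^2A,\qquad N=\lceil10W\rceil .
$$
Let $E$ be the event that all $|q_j|$ and $|q'_j|$ are at most $B$. By
(\ref{eqn:moments}) with $r=20A^2$ and Markov's inequality,
$\p[E^c]\le2Ae^{-20A^2}\le e^{-18A^2}$.

Write $\arcsin z=\sum_la_lz^l$, where $a_l\ge0$ and $\sum_la_l=\pi/2$, and define
$$\phi(t)=2B\sum_{l\le N}a_l\sin^l\Big(\frac t{2B}\Big).$$
This is a real trigonometric polynomial. Its frequencies are at most $N/(2B)$, and
its Fourier coefficients have absolute sum at most $\pi B$. For $|t|\le B$ the sine
is at most $1/2$ in absolute value, so $|\phi(t)-t|\le\pi B2^{-N}$. Let
$$
\Psi=\sum_jc_j\,\phi(q_j)\phi(q_j'),\qquad G=\sum_{l<N}\frac{(\ii\Psi)^l}{l!}.
$$
We have $|\Psi|\le W$ everywhere, and hence $|e^{\ii\Psi}-G|\le W^N/N!\le e^{-N}$.
On $E$ we have $|\Psi-Q|\le2W2^{-N}\le e^{-W}$. It follows that
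$$
\|e^{\ii Q}-G\|_{2R}\le e^{-N}+e^{-W}+2e^{-9A^2/R}\le e^{-4R}.
$$

Expanding, $G=\sum_\nu g_\nu e^{\ii r_\nu}$ with $\sum_\nu|g_\nu|\le e^W$. Each
$r_\nu$ is a real linear combination of the $q_j$ and $q'_j$ whose coefficients
have absolute sum at most $N^2$. Thus $p_0+r_\nu$ has degree less than $k$, and
$$[p_0+r_\nu]\le R':=N^2+R+2^k\Lambda^2A .$$
The integer $R'$ is $R^{O(1)}$, is at least $2R$, and does not depend on $p$. Apply
the induction hypothesis to each $e^{\ii(p_0+r_\nu)}$ and sum. This gives
$F_2\in\FF_{k-1,R'}$ with
\begin{equation}
\label{eqn:F2}
\|e^{\ii(Q+p_0)}-F_2\|_{2R}\le e^{-4R}+e^{W-R'}\le2e^{-4R}.
\end{equation}

\medskip\noindent\emph{Step 4: the feature space.}
Let $\FF_{k,R}$ be spanned by all products of a function $e^{\ii Rv}$ with
$v\in\VV$, a monomial of degree at most $kJ$, and a member of the spanning family
of $\FF_{k-1,R'}$. There are $n^{R^{O(1)}}$ such products, and
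$F_1F_2\in\FF_{k,R}$. The functions approximated in (\ref{eqn:F1})
and~(\ref{eqn:F2}) have modulus one, so H\"older's inequality gives
$$
\|e^{\ii p}-F_1F_2\|_R\le e^{-4R}+2e^{-4R}+2e^{-8R}\le e^{-R}.
$$
The construction calls Lemma~\ref{lem:list} once for each degree, which gives the
stated probability.
\end{proof}

\subsection{Learning with a margin: proof of Theorem~\ref{thm:margin}}
\label{sxn:features_margin}

\begin{proof}
Fix $f=g(\sign\,p_1,\dots,\sign\,p_s)$ whose margin error is within $\eps/4$ of the
infimum. Constant polynomials can be absorbed into $g$, so we may assume that
$[p_j]=1$ for all $j$. Extend $g$ multilinearly. The extension maps $[-1,1]^s$ to
$[-1,1]$ and is $1$-Lipschitz in each variable. Let
$\psi(t)=\max(-1,\min(1,t/\gamma))$ and $\tilde f=g(\psi(p_1),\dots,\psi(p_s))$.
Since $\tilde f=f$ outside the margin,
$$\tfrac12\E|y-\tilde f(x)|\le\err_\gamma(f).$$

Put $\tau=\eps/(200s)$ and $B=d\Lambda/\sqrt\tau$. By (\ref{eqn:expand}),
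(\ref{eqn:sobolev}) and Chebyshev's inequality, $|p_j-\E p_j|\le B$ with
probability at least $1-\tau$. Extend $\psi$ from the interval
$[\E p_j-B,\E p_j+B]$ to a function of period $4B$ by reflection. Convolution with
a Jackson kernel gives a trigonometric polynomial $\psi_j$ of degree
$D=O(B/(\gamma\tau))$ that is uniformly within $\tau$ of this extension. The kernel
is nonnegative, so $\psi_j$ takes values in $[-1,1]$. Hence
$\E|\psi(p_j)-\psi_j(p_j)|\le3\tau$, and
$G=g(\psi_1(p_1),\dots,\psi_s(p_s))$ satisfies $\E|\tilde f-G|\le3s\tau$.

The function $G$ is a linear combination of functions $e^{\ii p}$, where $p$ has
degree at most $d$ and $[p]=O(s/(\gamma\tau))$. Its coefficients have absolute sum
at most $(2D+2)^s$. Choose an integer $R=(s/(\gamma\eps))^{O(1)}$ that exceeds this
bound on $[p]$ and satisfies $(2D+2)^se^{-R}\le\tau$. Let $\FF$ be the real span of
the real and imaginary parts of the functions that span $\FF_{d,R}$. By
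Theorem~\ref{thm:features}, with probability at least $9/10$ some $F^*\in\FF$
satisfies
$$\E|\tilde f-F^*|\le4s\tau=\eps/50 .$$

We now apply the $L_1$ regression algorithm of~\cite{KKMS08} to $\FF$. Draw
$\ell=O(\dim\FF/\eps^2)$ fresh examples, and find by linear programming an
$F\in\FF$ that minimizes $\sum_i|y_i-F(x_i)|$. Output $h=\sign(F-t)$, where $t$
minimizes the empirical error. A uniformly random $t\in[-1,1]$ misclassifies
$(x_i,y_i)$ with probability at most $|y_i-F(x_i)|/2$. The empirical error of $h$
is therefore at most
$$
\frac1{2\ell}\sum_i|y_i-F^*(x_i)|
\le\frac1{2\ell}\sum_i|y_i-\tilde f(x_i)|+\frac1{2\ell}\sum_i|\tilde f(x_i)-F^*(x_i)| .
$$
By Hoeffding's inequality, the first term is at most $\err_\gamma(f)+\eps/4$ with
probability $0.99$. By Markov's inequality, the second is at most $\eps/4$ with
probability $0.96$. The classifiers $\sign(F-t)$ have VC dimension at most
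$\dim\FF+1$, so with probability $0.99$ the true error of $h$ exceeds its empirical
error by at most $\eps/4$. The failure probabilities sum to less than $1/4$.
\end{proof}

\subsection{Learning with smooth log-concave data: proof of Theorem~\ref{thm:logconcave}}
\label{sxn:features_lc}

\begin{proof}
The class $\CC_{d,s}$ is invariant under invertible affine maps. After whitening
with the empirical covariance of $\mathrm{poly}(n)$ examples, we have
$\frac12I\preceq\Sigma\preceq2I$ with probability $0.99$. Then
$\nabla^2\Phi\preceq2LI$, and by Lemma~\ref{lem:tame} the law of $x$ is
$\alpha$-tame for an absolute constant $\alpha$.

We claim that every $p$ of degree at most $d$ satisfies
\begin{equation}
\label{eqn:reverse}
[p]\le(2dL)^{d/2}\|p\|_2 .
\end{equation}
For a polynomial $q$, put $\mathcal Lq=\langle\nabla\Phi,\nabla q\rangle-\Delta q$.
The gradient $\nabla\Phi$ grows at most linearly and the density decays
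exponentially, so we may integrate by parts. This gives
$\E|\nabla q|^2=\E[q\,\mathcal Lq]$ and Bochner's identity
$$
\E(\mathcal Lq)^2=\E|\nabla^2q|^2+\E\langle\nabla^2\Phi\,\nabla q,\nabla q\rangle .
$$
Let $b_k^2=\E|\nabla^kp|^2$. Apply the two identities to the entries of
$\nabla^{k-1}p$, sum, and use the Cauchy--Schwarz inequality, to obtain
$$b_k^2\le b_{k-1}\big(b_{k+1}^2+2Lb_k^2\big)^{1/2}.$$
Since $b_{d+1}=0$, downward induction gives $b_k^2\le2(d-k+1)L\,b_{k-1}^2$. As
$|\E\nabla^kp|\le b_k$, this proves~(\ref{eqn:reverse}).

By (\ref{eqn:reverse}) and Theorem~\ref{thm:cw}, every $f\in\CC_{d,s}$ satisfies
$$\err_\gamma(f)\le\err(f)+sC_0d\sqrt{2dL}\,\gamma^{1/d}.$$
Choose $\gamma=(\eps/(sL))^{O(1)}$ so that the last term is at most $\eps/2$, and
apply Theorem~\ref{thm:margin} with accuracy $\eps/2$.
\end{proof}

\subsection{Learning in the smoothed models: proof of Theorem~\ref{thm:smoothed}}
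\label{sxn:features_sm}

\begin{proof}
Let $X\sim\mu$, and let $\nu$ be the law of $X+\sigma Z$. By Lemma~\ref{lem:tame},
after increasing $\alpha$ by one we may assume that both $\mu$ and $\nu$ are
$\alpha$-tame. Put $\tau=\eps/(4s)$. We first show that there is
$\gamma_0=(\sigma\tau)^{O(1)}$ such that every $p$ of degree at most $d$ with
$[p]_\nu=1$ satisfies
\begin{equation}
\label{eqn:anti}
\p[\,|p(X+\sigma Z)|\le\gamma_0\,]\le\tau .
\end{equation}

Let $\bar p(x)=\E\,p(x+\sigma Z)$ and
$t_j=|\E_\mu\nabla^j\bar p|=|\E_\nu\nabla^jp|$, so that
$\max_{1\le j\le d}t_j=1$. Put $\omega=\sqrt\tau/(6\Lambda)$, and choose
$k\in\{1,\dots,d\}$ to maximize $t_k\omega^{-k}$. Then $t_k\ge\omega^d$, and
$t_j\le\omega^{j-k}t_k$ for $j>k$. By (\ref{eqn:expand}) and~(\ref{eqn:sobolev}),
$$
\big(\E_\mu|\nabla^k\bar p-\E_\mu\nabla^k\bar p|^2\big)^{1/2}
\le\Lambda\sum_{j>k}t_j\le2\Lambda\omega t_k .
$$
Hence $|\nabla^k\bar p(X)|\ge\omega^d/2$, except with probability
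$16\Lambda^2\omega^2\le\tau/2$. For such $X$, the terms of degree $k$ in the
Hermite expansion with respect to $Z$ give
$$
\E_Z\,p(X+\sigma Z)^2\ge\frac{\sigma^{2k}|\nabla^k\bar p(X)|^2}{k!}
\ge\frac{(\sigma\omega)^{2d}}{4\,d!}.
$$
Theorem~\ref{thm:cw}, applied to $Z$, now proves~(\ref{eqn:anti}).

Fix $f\in\CC_{d,s}$, absorb constant polynomials into $g$, and normalize the others
so that $[p_j]_\nu=1$. In case~(ii), inequality (\ref{eqn:anti}) gives
$\err_{\gamma_0}(f)\le\err(f)+\eps/4$.

In case~(i), consider the translates $f_z=f(\cdot+\sigma z)$, which belong to
$\CC_{d,s}$. By Jensen's inequality, (\ref{eqn:expand}) and~(\ref{eqn:sobolev}),
$$
\E_Z\,[p_j(\cdot+\sigma Z)]_\mu^2\le\sum_{k=1}^d\E_\nu|\nabla^kp_j|^2\le d^3\Lambda^2 .
$$
Put $\gamma=\gamma_0(\tau/(d^3\Lambda^2))^{1/2}$. Then
$\gamma\,[p_j(\cdot+\sigma Z)]_\mu\le\gamma_0$, except with probability $\tau$.
Together with (\ref{eqn:anti}), this gives
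$$
\E_Z\,\err_\gamma(f_Z)\le\p[f(x+\sigma Z)\ne y]+\eps/2 ,
$$
and some translate $f_z$ does at least as well as this average. In both cases,
Theorem~\ref{thm:margin} with accuracy $\eps/2$ completes the proof.
\end{proof}

\section{Regular polynomials under tame distributions}
\label{sxn:regular}

It remains to prove Lemma~\ref{lem:list}. Section~\ref{sxn:regular_prelim} recalls
two facts about Gaussian vectors. Section~\ref{sxn:regular_cover} proves a covering
lemma for tensors with bounded flattenings, and Section~\ref{sxn:regular_moments}
combines it with the diagram formula.

\subsection{Technical preliminaries}
\label{sxn:regular_prelim}

Let $g=(g_I)$ be a standard Gaussian vector.

\begin{lemma}[Matrix Gaussian Series~\cite{Tropp12}]
\label{lem:tropp}
Let $D_I$ be $n_1\times n_2$ matrices such that $\sum_ID_ID_I^\top$ and
$\sum_ID_I^\top D_I$ both have norm at most $v$. Then, for all $t>0$,
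$$\p\Big[\,\big\|\sum_Ig_ID_I\big\|\ge t\,\Big]\le(n_1+n_2)\,e^{-t^2/(2v)} .$$
\end{lemma}

Second, if a set $E$ is symmetric about the origin, then for every vector $w$,
\begin{equation}
\label{eqn:shift}
\p[g\in w+E]=e^{-|w|^2/2}\,\E\big[\mathbf 1_E(g)\cosh\langle w,g\rangle\big]
\ge e^{-|w|^2/2}\,\p[g\in E].
\end{equation}
This is the inequality behind the usual proof of the dual Sudakov
bound~\cite{LT91}.

\subsection{Bound on the number of non-Gaussian directions}
\label{sxn:regular_cover}

For $0<\eta<1$, let $\BB$ be the convex set of symmetric tensors $T$ of order $k$
with $|T|\le1$ and $\fl T\le\eta$.

\begin{lemma}[Covering; Upper Bound; Bounded Flattenings]
\label{lem:cover}
Let $M\ge k$ and $\beta=\eta/2$. For $2\le m\le M$, let $S_m$ be a symmetric tensor
of order $m$ with $\fl{S_m}\le1$. Given these tensors, one can compute in time
$n^{O(M/\beta^5)}$ a finite subset of $\BB$ such that the following holds with
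probability at least $1-1/(20d)$. For every $T\in\BB$, the subset contains a tensor
$V$ such that $U=(T-V)/2$ satisfies
\begin{equation}
\label{eqn:cover}
|S_m(U^{\otimes j},\cdot)|\le\beta^{\,j-2}\qquad\text{whenever } j\ge3
\text{ and } jk\le m\le M .
\end{equation}
\end{lemma}

\begin{proof}
We define a seminorm $\NN$, show that $\NN(U)\le\beta/2$ implies
(\ref{eqn:cover}), and then cover $\BB$ in this seminorm.

\medskip\noindent\emph{Step 1: the seminorm.}
Fix $m$. For $1\le a<m$, let $Y_a$ be the flattening of $S_m$ with $a$ row indices,
and put $\rho_a=Y_aY_a^\top$. Then $0\preceq\rho_a\preceq\mathrm{Id}$. For
$l\in\mathbb Z$, let $P^a_l$ be the spectral projection of $\rho_a$ for the
interval $(16^{-l-1},16^{-l}]$. It vanishes when $l<0$.

For any tensor $U$ of order $k$, let $\partial_U$ be the map
$\psi\mapsto\psi(U,\cdot)$. Write $\partial_I$ when $U$ is the coordinate tensor
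$e_I$, $I\in\{1,\dots,n\}^k$. For $k<a<m$, we have on tensors of order $a$
\begin{equation}
\label{eqn:trace}
\sum_I\partial_I^\top\partial_I=\mathrm{Id},\qquad
\sum_I\partial_I\,\rho_a\,\partial_I^\top=\rho_{a-k}.
\end{equation}
The second identity uses the symmetry of $S_m$. For $t\in\mathbb Z$, define
$$D_t(U)=\sum_lP^{a-k}_{l+t}\,\partial_U\,P^a_l .$$
The projections for different $l$ are orthogonal, and
$P_l^a\preceq16^{l+1}\rho_a$. Hence (\ref{eqn:trace}) gives
\begin{equation}
\label{eqn:rowcol}
\begin{split}
\sum_ID_t(e_I)^\top D_t(e_I)&\preceq\mathrm{Id},\\
\sum_ID_t(e_I)D_t(e_I)^\top
&\preceq\sum_l16^{l+1}P^{a-k}_{l+t}\rho_{a-k}P^{a-k}_{l+t}
\preceq16^{1-t}\,\mathrm{Id}.
\end{split}
\end{equation}
By the Cauchy--Schwarz inequality, it follows that
\begin{equation}
\label{eqn:decay}
2^t\|D_t(U)\|\le\min(2^t,\,4\cdot2^{-t})\,|U| .
\end{equation}
Let $t_0=\lceil\log_2(10/\beta)\rceil$, and define
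$$\NN(U)=\max_{k<a<m\le M}\ \sum_{|t|\le t_0}2^t\|D_t(U)\| ,$$
where $D_t$ depends on $m$ and $a$. By (\ref{eqn:decay}), $\NN(U)\le6|U|$.

\medskip\noindent\emph{Step 2: each contraction gains a factor $\beta$.}
Suppose that $|U|\le1$ and $\NN(U)\le\beta/2$. By (\ref{eqn:decay}), the terms with
$|t|>t_0$ sum to at most $5\cdot2^{-t_0}\le\beta/2$. Therefore
$\sum_{t\in\mathbb Z}2^t\|D_t(U)\|\le\beta$.

Put $\Omega_a=\sum_l2^lP^a_l$, which is a rounded version of $\rho_a^{-1/4}$. Let
$\psi_i=S_m(U^{\otimes i},\cdot)$. For $1\le i\le j-1$, this tensor has order
$a_i=m-ik\ge k$, and it lies in the range of $\rho_{a_i}$. Since
$\psi_{i+1}=\partial_U\psi_i$, we have for $1\le i\le j-2$
$$
\Omega_{a_{i+1}}\psi_{i+1}=\sum_t2^tD_t(U)\,\Omega_{a_i}\psi_i,
\qquad\text{and so}\qquad
|\Omega_{a_{i+1}}\psi_{i+1}|\le\beta\,|\Omega_{a_i}\psi_i| .
$$
At the start, $\psi_1=Y_{a_1}U$ and
$\|\Omega_{a_1}Y_{a_1}\|^2\le\max_{l\ge0}4^l16^{-l}=1$, so
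$|\Omega_{a_1}\psi_1|\le1$. At the end,
$|\psi_j|\le|\psi_{j-1}|\le|\Omega_{a_{j-1}}\psi_{j-1}|$. This
proves~(\ref{eqn:cover}).

\medskip\noindent\emph{Step 3: a random cover.}
Let $g$ be a standard Gaussian tensor of order $k$. By (\ref{eqn:rowcol}),
Lemma~\ref{lem:tropp} applies to $2^tD_t(g)$ with $v=16\cdot4^{|t|}$. A union bound
over $m$, $a$ and $t$ shows that $\p[\NN(g)\le\Gamma]\ge1/2$ for an explicit
$$\Gamma=O\big(\beta^{-1}\sqrt{M\log n+\log(1/\beta)}\big).$$
Put $\lambda=4\Gamma/\beta$ and $z=g/\lambda$. By (\ref{eqn:shift}), each fixed
$T'\in\BB$ satisfies
$$\p[\,\NN(z-T')\le\beta/4\,]\ge\tfrac12e^{-\lambda^2/2}.$$
The algorithm draws $z$ and records a tensor $V(z)\in\BB$ that minimizes $\NN(z-V)$
to within $\beta/4$. This is a semidefinite program of size
$n^{O(M)}\log(1/\beta)$. On the event above, $\NN(T'-V(z))\le3\beta/4$.

For the analysis only, fix a Euclidean $(\beta/24)$-net of $\BB$ with at most
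$(50/\beta)^{n^k}$ points. Repeat the draw
$$\big\lceil2e^{\lambda^2/2}\big(n^k\log(50/\beta)+\log(20d)\big)\big\rceil
=n^{O(M/\beta^5)}$$
times. With probability at least $1-1/(20d)$, every point of the net is within
$3\beta/4$ of a recorded tensor in the seminorm $\NN$. Since $\NN\le6|\cdot|$,
every $T\in\BB$ then satisfies $\NN(T-V)\le\beta$ for some recorded $V$. Thus
$U=(T-V)/2$ has $|U|\le1$ and $\NN(U)\le\beta/2$, and Step~2 applies.
\end{proof}

\subsection{Bound on the moments: proof of Lemma~\ref{lem:list}}
\label{sxn:regular_moments}

A row of a diagram is either spread over several blocks or contained in one.
Regularity controls rows of the first kind, and Lemma~\ref{lem:cover} controls rows
of the second kind.

\begin{lemma}[Connected Diagrams]
\label{lem:connected}
Consider a connected diagram with $r\ge3$ rows. Place a tensor $U\in\BB$ on each
row, and a symmetric tensor $S_m$ with $\fl{S_m}\le1$ on each block of size $m$.
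Suppose that $|S_m(U^{\otimes j},\cdot)|\le\eta^{j-2}$ whenever $j\ge3$ and
$jk\le m\le rk$. Then the contraction is at most $\eta^{r/(288k^2)}$ in absolute
value.
\end{lemma}

\begin{proof}
Call a row \emph{split} if it meets at least two blocks, and \emph{simple}
otherwise. Let $b$ be the number of split rows.

First, assume that $b\le r/(6k)$. Let $j_B$ be the number of simple rows in the
block $B$. If $j_B\ge1$, contract these rows into $B$. The result has Euclidean
norm at most $\eta^{\max(j_B-2,0)}$. For $j_B\in\{1,2\}$, this follows from
$\fl{S_m}\le1$, because $B$ is larger than one row. Each block with $j_B=0$ meets
at least two split rows, and it is interior if we place it directly after the first
of them. The ordering rule therefore bounds the contraction by
$\eta^{\sum_B\max(j_B-2,0)}$. If $b=0$, there is a single block and the exponent is
$r-2\ge r/3$. If $b\ge1$, then by connectedness every block meets a split row, so
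there are at most $kb$ blocks. The exponent is then at least $r-b-2kb\ge r/2$.

Next, assume that $b>r/(6k)$. Call a row $i$ \emph{good} if it meets distinct
blocks $B_1$ and $B_2$ that also meet rows $i_1$ and $i_2$, respectively, with
$i,i_1,i_2$ distinct. Suppose that a split row $i$ is not good. Then there is a
single row $i'$ such that every block meeting $i$ meets only $i$ and $i'$. The
diagram is connected and has a third row, so $i'$ shares some other block with a
third row, and $i'$ is good. A given $i'$ arises in this way from at most $k$ rows.
Hence there are at least $b/(k+1)$ good rows.

Order the rows uniformly at random. Independently, place each block either directly
after its first row or directly before its last row, with equal probability. Every
block is then interior. A good row $i$ is interior if $i_1,i,i_2$ appear in this
order, $B_1$ takes the first placement, and $B_2$ takes the second. This has
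probability $1/24$. Some ordering therefore has at least
$$\frac b{24(k+1)}\ge\frac r{288k^2}$$
interior rows. Each of them contributes at most $\fl U\le\eta$, and every other
tensor contributes at most~$1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Put $M=Kk$. Draw a sample from $\mu$, and let $\hat\kappa_m$ and $\hat H_V$ be the
cumulants and the Appell polynomials of the empirical measure. We claim that
$n^{K^{O(1)}}$ points ensure, with probability at least $1-1/(20d)$, that
\begin{equation}
\label{eqn:estimate}
|\hat\kappa_m-\kappa_m|\le\eta^K/2\quad(2\le m\le M),\qquad
\|\hat H_V-H_V\|_K\le1\quad(V\in\BB).
\end{equation}
Both statements are invariant under translation, so we may assume that $\E X=0$.
By (\ref{eqn:moments}) and H\"older's inequality, all mixed absolute moments of
order at most $2M$ are at most $M^{O(M)}$. By Chebyshev's inequality and a union
bound, $(nM)^{O(M)}/\tau^2$ points estimate all mixed moments of order at most $M$
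to within $\tau$. The entries of $\kappa_m$ and the coefficients of $H_V$ are sums
of products of moments of total order at most $M$, with coefficients of absolute
sum at most $(nM)^{O(M)}$. For $\tau\le1$, each of them therefore changes by at
most $(nM)^{O(M)}\tau$. Taking $\tau=\eta^K(nM)^{-CM}$, with a large enough
constant $C$, proves~(\ref{eqn:estimate}).

Apply Lemma~\ref{lem:cover} to the tensors $\hat\kappa_m/(2m^{\alpha m})$, whose
flattenings have norm at most $1$. Let $\VV$ consist of the polynomials $\hat H_V$
for the tensors $V$ that it produces. The running time is $n^{K^{O(1)}}$.

Fix $T\in\BB$, and take $V$ and $U=(T-V)/2\in\BB$ as in Lemma~\ref{lem:cover}. For
$j\ge3$ and $jk\le m\le M$, the tensors $S_m=\kappa_m/(2m^{\alpha m})$ satisfy
$$|S_m(U^{\otimes j},\cdot)|\le(\eta/2)^{j-2}+\eta^K/2\le\eta^{j-2}.$$
Let $c_r$ be the $r$th cumulant of $H_U(X)/\Lambda$. Then $c_1=0$, and $c_2\le1$
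by~(\ref{eqn:sobolev}). For $3\le r\le K$, there are at most $M^{rk}$ diagrams, and
in each the factors $2m^{\alpha m}$ have product at most $M^{(\alpha+1)rk}$.
Lemmas~\ref{lem:diagram} and~\ref{lem:connected} give
$$
|c_r|\le M^{(\alpha+2)rk}\,\eta^{r/(288k^2)}=M^{-rk}\le K^{-r}.
$$
The $K$th moment of $H_U(X)/\Lambda$ is $K!$ times the coefficient of $z^K$ in
$\exp(\sum_{r\le K}c_rz^r/r!)$. Replacing each $c_r$ by its absolute value and
evaluating at $z=\sqrt K$, we obtain
$$
\E(H_U/\Lambda)^K\le K!\,K^{-K/2}e^{K/2+1}\le(3\sqrt K)^K .
$$
Finally, $H_T-\hat H_V=2H_U+(H_V-\hat H_V)$, and so
$\|H_T-\hat H_V\|_K\le6\Lambda\sqrt K+1\le7\Lambda\sqrt K$.
\end{proof}

\section{Discussion}
\label{sxn:discussion}

We now compare our results with the closest earlier work, and we identify the ideas
that we have taken from it.
\begin{itemize}
\item
Agnostic learners for PTFs have come from bounds on surface area or noise
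sensitivity, for the Gaussian distribution~\cite{KOS08,Kane11a,PSW26} and for the
hypercube~\cite{DHK10}. Blais, O'Donnell and Wimmer~\cite{BOW10} extended the
noise-sensitivity method to arbitrary product distributions. These results need a
known product or rotational structure. For Gaussian data they give a much better
exponent than ours. We have not tried to optimize the constant $C$, which grows
rapidly with $d$.
\item
Results that assume only log-concavity or tail bounds
\cite{KKMS08,KKM13,CKKMS24,KW25} treat concepts that depend on few linear forms,
and they approximate these concepts by polynomials. By~\cite{BS15}, polynomials
cannot suffice for all tame distributions, even for $d=1$. The factors $e^{\ii v}$
supply basis functions of the kind asked for there. Nearly optimal error in a
weaker sense, namely a function of $\opt$ larger than $\opt$ itself, is obtained
for PTFs in~\cite{DKS18}. See~\cite{DKM26} for recent results of that type on
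multi-index models under log-concave distributions.
\item
The decomposition of a polynomial into a regular part and products of lower degree
follows Kane~\cite{Kane11b} and De and Servedio~\cite{DS14}. In their Gaussian
setting the regular part needs no correction. Lemma~\ref{lem:list} takes the place
of that fact.
\item
Step~3 of Lemma~\ref{lem:cover} is an algorithmic form of the dual Sudakov
inequality~\cite{LT91}. Ma, Shi and Steurer~\cite{MSS16} combine Gaussian
contractions with matrix concentration in a related way to decompose tensors. The
weight $\rho_a^{-1/4}$ interpolates between a column bound and a row bound, as in
Pisier's operator Hilbert space~\cite{Pisier96}.
\item
Appell polynomials and dimension-free cumulant bounds are central to the proofs of
the KLS conjecture~\cite{BKL26,BK26}, the first of which builds on a criterion of
Song and Zhang. In particular, \cite{BKL26} bounds the flattening of $\kappa_m$
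with one row index. We use Theorem~\ref{thm:kls} only to show that log-concave
distributions are tame. With Klartag's earlier bound of $O(\log n)$ on the
Poincar\'e constant~\cite{Klartag23}, rescaling the data gives the same learning
guarantees in quasi-polynomial time.
\item
Smoothness enters Theorem~\ref{thm:logconcave} only through
inequality~(\ref{eqn:reverse}), so the theorem holds for any log-concave
distribution that satisfies this inequality after whitening. Some do not. Under the
uniform distribution on the ball of radius $\sqrt n$, the polynomial $p=|x|^2-n$
has $\|p\|_2=O(1)$ but $[p]=2\sqrt n$. Nearly all of the data then lie inside the
margin of $p$, and Theorem~\ref{thm:margin} does not compete with this classifier.
\end{itemize}

\section{Conclusion}
\label{sxn:conclusion}

Polynomial threshold functions of any fixed degree, and Boolean combinations of
them, can be learned agnostically in time $n^{\mathrm{poly}(1/\eps)}$ under smooth
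log-concave distributions, and under all tame distributions in the smoothed models.
The heavy tails of polynomials have two sources. Products can be removed by
induction on the degree, and the non-Gaussian directions of the data can be listed
from unlabeled examples. It remains open whether error $\opt+\eps$ is attainable
under every log-concave distribution without smoothness, and whether the exponent
can be reduced to the Gaussian one.

\appendix
\section{Examples of tame distributions}
\label{sxn:tame}

Here we justify the examples listed after Definition~\ref{def:tame}.

\begin{lemma}[Tame Distributions]
\label{lem:tame}
\mbox{}
\begin{enumerate}
\item[(a)] If $X$ is $\alpha$-tame and $A$ is a linear map with $\|A\|\le2^t$, for
an integer $t\ge0$, then $AX$ is $(\alpha+t)$-tame. The sum of two independent
$\alpha$-tame vectors is $(\alpha+1)$-tame.
\item[(b)] If $X$ has independent coordinates with $\|X_i\|_m\le m^{t}$ for all
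$m\ge2$, where $t\ge0$ is an integer, then $X$ is $(t+1)$-tame.
\item[(c)] A distribution with Poincar\'e constant at most $1$ is $2$-tame.
\item[(d)] A log-concave distribution with covariance $\Sigma\preceq2I$ is
$\alpha$-tame for an absolute constant~$\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the map $A$ multiplies the norm of a flattening of $\kappa_m$ by at most
$\|A\|^m\le m^{tm}$, and cumulants of independent vectors add.

For (b), the tensor $\kappa_m$ is diagonal, so $\fl{\kappa_m}$ is the largest
absolute value of the $m$th cumulant of a coordinate. By the formula for cumulants
in terms of moments and H\"older's inequality, this is at most
$\sum_\pi(|\pi|-1)!\,m^{tm}\le m^{(t+1)m}$, where $\pi$ ranges over the partitions
of an $m$-element set.

For (c), a Poincar\'e inequality implies that all moments are finite. Let $T$ have
order $k$. The entries of $\nabla^jH_T$ have mean zero for $j<k$, so applying the
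inequality $k$ times gives $\|H_T\|_2\le|T|$. Thus the bilinear form
$G_{a,b}(S,S')=\E[H_{\Sym S}\,H_{\Sym S'}]$, on tensors of orders $a$ and $b$, has
norm at most $1$. By the definition of the Appell polynomials,
$$
\Xi(\theta+\theta')-\Xi(\theta)-\Xi(\theta')
=\log\Big(1+\sum_{a,b\ge1}G_{a,b}(\theta^{\otimes a},\theta'^{\otimes b})\Big).
$$
Compare the terms of degree $a$ in $\theta$ and degree $b$ in $\theta'$. As bilinear
forms on symmetric tensors,
$$
\frac{\kappa_{a+b}}{a!\,b!}
=\sum_{j\ge1}\frac{(-1)^{j-1}}j
\sum_{\substack{a_1+\dots+a_j=a\\ b_1+\dots+b_j=b}}
G_{a_1,b_1}\otimes\dots\otimes G_{a_j,b_j},
$$
where all $a_i,b_i\ge1$. There are at most $2^{a+b}$ terms, and each has norm at
most $1$. Since $\kappa_m$ is symmetric, its flattenings attain their norms on
symmetric tensors. Hence $\fl{\kappa_m}\le2^mm!\le m^{2m}$.

Part (d) follows from Theorem~\ref{thm:kls}, part~(c) applied to a constant
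multiple of $X$, and part~(a).
\end{proof}

\end{document}
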